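# Short proofs for Bernstein polynomial estimators of a distribution and density function on a hypercube under strong mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the four limit theorems of Babu and Chaubey [2006. Statist. Probab. Lett. 76, 959–969] on Bernstein polynomial estimators on $[0,1]^d$. The main step compares a count of well-separated $\alpha$-mixing observations with a binomial variable, directly from the definition of mixing. For exponentially mixing data with a Lipschitz distribution function, this gives one almost sure bound over all boxes. Under the original smoothness assumptions, the uniform rates for both estimators follow by averaging it, and come out slightly sharper. For a stationary, exponentially mixing sequence with bounded density, we also prove asymptotic normality at interior points, provided that the normalized long-run variance converges and the degree $m$ satisfies $m^{d/2}(\log n)^6=o(n)$. No exponential inequality or limit theorem for dependent variables is assumed.

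*MSC:* primary 62G05; 62G07; 62G20

*Keywords:* Asymptotic normality; Bernstein polynomial; Binomial approximation; Strong consistency; Strong mixing

## 1. Introduction

Let $\mathbf X_1,\mathbf X_2,\ldots$ be random vectors in $\Omega=[0,1]^d$ with common law $\mu$ and distribution function $F$. Write $\mu_n$ and $F_n$ for the empirical measure and the empirical distribution function of the first $n$ of them. With $b_k(m,x)=\binom mk x^k(1-x)^{m-k}$, the Bernstein estimator of $F$ is

$$
\tilde F_{n,m}(\mathbf x)=\sum_{\mathbf k\in\{0,\ldots,m\}^d}F_n(\mathbf k/m)\prod_{j=1}^d b_{k_j}(m,x_j). \tag{1.1}
$$

Its mixed derivative in all $d$ variables is the density estimator

$$
\tilde f_{n,m}(\mathbf x)=m^d\sum_{\mathbf k\in\{0,\ldots,m-1\}^d}\mu_n(Q_{\mathbf k})\prod_{j=1}^d b_{k_j}(m-1,x_j),
\qquad Q_{\mathbf k}=\prod_{j=1}^d\Big(\frac{k_j}m,\frac{k_j+1}m\Big]. \tag{1.2}
$$

For independent data these estimators go back to Vitale (1973), Tenbusch (1994) and Babu et al. (2002). Babu and Chaubey (2006), referred to below as BC, established consistency, uniform rates and asymptotic normality under strong mixing, giving the details for $d=2$. Their rates rest on an exponential inequality adapted from Babu and Singh (1978). For $\tilde F_{n,m}$ they also need a truncation of the binomial weights and an oscillation lemma at a scale depending on $m$. The exponential inequality is used again to verify Lindeberg's condition.

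Ouimet (2021) follows the same general plan for independent data on the simplex, and Bouezmarni et al. (2010) treat copula densities under mixing. Uniform local bounds for exponentially mixing data can also be derived from the Bernstein inequality of Merlevède et al. (2009), as Alvarez and Pinto (2023) do by chaining. That route imports a theorem with a substantial proof of its own.

We avoid these tools by using the fact that only indicators need a tail bound. An indicator can be exchanged for an independent coin toss at a cost of twice the mixing coefficient, so the classical binomial tail bound suffices (Lemma 2.1). One union bound then covers boxes of all sizes (Lemma 2.2). Because this bound adapts to the mass of the box, no truncation is needed and all degrees $m$ are handled together. For asymptotic normality we use blocks of logarithmic length, which are small enough to need no tail bound. Theorems 2.1, 2.2, 3.1 and 3.2 below contain the theorems of BC with the same numbers. We do not revisit the bias expansion in their Corollary 1.

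The ingredients have clear precedents. The exchange is an elementary two-valued case of the couplings of Berbee (1979) and Bradley (1983); see Bosq (1998) for exponential inequalities obtained by coupling. Interleaved subsequences are used for concentration by Lampert et al. (2018), and for unions of mixing events by Panraksa (2026). Writing a Bernstein estimator as an average at a binomial point is classical. Segers et al. (2017) use it for empirical copulas, and the representation (3.1) appears for $d=1$ in Fathallah (2026). The block method is Bernstein's, and BC also use it, following Billingsley (1995). Our contribution is the shorter route through these ideas, together with the improvements it yields.

**Definition.** The mixing coefficient $\alpha(q)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $k\ge1$, $A\in\sigma(\mathbf X_i:i\le k)$ and $B\in\sigma(\mathbf X_i:i\ge k+q)$. The sequence is *exponentially mixing* if $\alpha(q)=O(e^{-\theta q})$ for some $\theta>0$.

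Stationarity will be needed only in Theorem 3.2.

## 2. Asymptotic properties of $\tilde F_{n,m}$

We write $\|\cdot\|$ for the supremum norm on $\Omega$, $|\cdot|$ for the Euclidean norm, and

$$
\delta_n=n^{-1/2}\log n .
$$

The letter $C$ stands for non-random constants that do not depend on $n$ or $m$.

Given $\mathbf x\in\Omega$, let $\boldsymbol\xi$ have independent coordinates with $m\xi_j\sim\mathrm{Bin}(m,x_j)$. Let $E_*$ denote expectation over such auxiliary variables, with the data held fixed. Then

$$
\tilde F_{n,m}(\mathbf x)=E_*F_n(\boldsymbol\xi),\qquad E_*\boldsymbol\xi=\mathbf x,\qquad E_*|\boldsymbol\xi-\mathbf x|^2\le \frac d{4m}. \tag{2.1}
$$

**Theorem 2.1.** *If $F$ is continuous on $\Omega$ and $\sum_i\alpha(i)<\infty$, then $\|\tilde F_{n,m}-F\|\to0$ a.s. as $m,n\to\infty$.*

**Proof.** We have $\operatorname{Var}F_n(\mathbf x)\le n^{-1}(1+2\sum_i\alpha(i))$. By Chebyshev's inequality and the Borel–Cantelli lemma, $F_n(\mathbf x)\to F(\mathbf x)$ a.s. along the squares $n=k^2$. Since $nF_n(\mathbf x)$ is non-decreasing in $n$, the whole sequence converges. This holds simultaneously at all rational points, so monotonicity in $\mathbf x$ and uniform continuity of $F$ give $\|F_n-F\|\to0$ a.s.

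Let $\omega$ be the modulus of continuity of $F$. By (2.1) and Chebyshev's inequality, for every $\eta>0$,

$$
\|\tilde F_{n,m}-F\|\le\|F_n-F\|+\omega(\eta)+\frac d{4m\eta^2}.
$$

Let $m,n\to\infty$ and then $\eta\to0$. □

The next result measures the distance between the smoothed and unsmoothed estimators.

**Theorem 2.2.** *Suppose that the sequence is exponentially mixing and that $F$ has Lipschitz first-order partial derivatives on $\Omega$. Almost surely, for all large $n$ and all $m\ge1$,*

$$
\|\tilde F_{n,m}-F_n\|\le C\big(m^{-1/4}\delta_n+\delta_n^2+m^{-1}\big). \tag{2.2}
$$

*In particular, if $n^{2/3}\le m\le n^2/(\log n)^4$, then*

$$
\|\tilde F_{n,m}-F_n\|=O\big(m^{-1/4}n^{-1/2}\log n\big)\quad a.s. \tag{2.3}
$$

The proof uses two lemmas. The only outside input is Bernstein's inequality for a variable $S\sim\mathrm{Bin}(N,p)$ (see Boucheron et al., 2013, Chapter 2), in the form

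$$
P\big(|S-Np|>\sqrt{2Npt}+t\big)\le2e^{-t},\qquad t>0. \tag{2.4}
$$

**Lemma 2.1.** *Let $A\subset\Omega$ be a Borel set and $p=\mu(A)$. For every integer $1\le q\le n$ and every $t>0$,*

$$
P\Big(|\mu_n(A)-p|>\sqrt{\frac{2pqt}n}+\frac{qt}n\Big)\le2qe^{-t}+2n\alpha(q).
$$

**Proof.** Split $\{1,\ldots,n\}$ into residue classes modulo $q$. Let $I_1,\ldots,I_N$ be the indicators of $\{\mathbf X_i\in A\}$ along one class, in increasing order of $i$. Let $J_1,\ldots,J_N$ be independent Bernoulli$(p)$ variables, independent of the data. Fix a set $D$ of integers and put

$$
V_k=I_1+\cdots+I_{k-1}+J_{k+1}+\cdots+J_N .
$$

Since $J_k$ is independent of $V_k$,

$$
P(V_k+I_k\in D)-P(V_k+J_k\in D)=E\big[(I_k-p)\big(\mathbf 1_{\{V_k+1\in D\}}-\mathbf 1_{\{V_k\in D\}}\big)\big].
$$

Given the $J$'s, both events on the right are determined by observations at least $q$ steps before the one defining $I_k$. By the definition of $\alpha(q)$, the right side is at most $2\alpha(q)$ in absolute value. Summing over $k$ telescopes to

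$$
\big|P(I_1+\cdots+I_N\in D)-P(J_1+\cdots+J_N\in D)\big|\le2N\alpha(q).
$$

Hence, by (2.4), the count in this class is within $\sqrt{2Npt}+t$ of $Np$, except with probability at most $2e^{-t}+2N\alpha(q)$. Now add over the $q$ classes. Their sizes sum to $n$, and the square roots of their sizes sum to at most $\sqrt{nq}$. □

By a *box* we mean a product of $d$ subintervals of $[0,1]$, each of the form $[0,b]$ or $(a,b]$.

**Lemma 2.2.** *Suppose that the sequence is exponentially mixing and that $F$ is Lipschitz on $\Omega$. Almost surely, for all large $n$ and all boxes $R$,*

$$
|\mu_n(R)-\mu(R)|\le C\big(\delta_n\sqrt{\mu(R)}+\delta_n^2\big). \tag{2.5}
$$

**Proof.** At most $(n+1)^{2d}$ non-empty boxes have all their endpoints in $n^{-1}\mathbb Z$. Apply Lemma 2.1 to each of them, with $t=(2d+3)\log n$ and $q=\lceil t/\theta\rceil$. Then $qt/n=O(\delta_n^2)$, and the failure probabilities add up to $O(n^{-2})$. By the Borel–Cantelli lemma, (2.5) holds a.s. for all large $n$ and all these boxes.

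For an arbitrary box $R$, round the endpoints inwards and outwards to $n^{-1}\mathbb Z$ to obtain $R^-\subset R\subset R^+$, where $R^-$ may be empty. The difference $R^+\setminus R^-$ is covered by $2d$ slabs of the form $\{(k-1)/n<x_j\le k/n\}$. As $F$ is Lipschitz, its $\mu$-measure is at most $C/n$. Therefore

$$
|\mu_n(R)-\mu(R)|\le\max_\pm|\mu_n(R^\pm)-\mu(R^\pm)|+\frac Cn
\le C\Big(\delta_n\sqrt{\mu(R)+C/n}+\delta_n^2+\frac1n\Big).
$$

This gives (2.5), because $n^{-1/2}\le\delta_n$ for $n\ge3$. □

**Proof of Theorem 2.2.** The hypothesis makes $F$ Lipschitz, so Lemma 2.2 applies. Put $G_n=F_n-F$. If $\mathbf u$ and $\mathbf x$ differ in one coordinate only, then $G_n(\mathbf u)-G_n(\mathbf x)=\pm(\mu_n-\mu)(R)$ for a box $R$ with $\mu(R)=|F(\mathbf u)-F(\mathbf x)|\le C|\mathbf u-\mathbf x|$. Changing one coordinate at a time, we obtain, a.s. for all large $n$,

$$
|G_n(\mathbf u)-G_n(\mathbf x)|\le C\big(\delta_n|\mathbf u-\mathbf x|^{1/2}+\delta_n^2\big)\qquad\text{for all }\mathbf u,\mathbf x\in\Omega .
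$$

By (2.1),

$$
\tilde F_{n,m}(\mathbf x)-F_n(\mathbf x)=E_*\big[G_n(\boldsymbol\xi)-G_n(\mathbf x)\big]+E_*\big[F(\boldsymbol\xi)-F(\mathbf x)-\nabla F(\mathbf x)\cdot(\boldsymbol\xi-\mathbf x)\big].
$$

Jensen's inequality gives $E_*|\boldsymbol\xi-\mathbf x|^{1/2}\le Cm^{-1/4}$, so the first term is at most $C(m^{-1/4}\delta_n+\delta_n^2)$ in absolute value. The second is at most $CE_*|\boldsymbol\xi-\mathbf x|^2\le C/m$, since $\nabla F$ is Lipschitz. This proves (2.2). In the stated range of $m$ we have $m^{-1}\le m^{-1/4}n^{-1/2}$ and $\delta_n\le m^{-1/4}$, which gives (2.3). □

**Remark 2.1.** Under the same assumptions, BC obtain the bound in (2.3) with an extra factor $(\log m)^{1/4}$, for $n^{2/3}\le m\le n^{1-\varepsilon}$. That factor comes from truncating the binomial weights. The choice $m=n$ is now allowed and gives the rate $n^{-3/4}\log n$.

## 3. Asymptotic properties of the estimated density $\tilde f_{n,m}$

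In this section $\mu$ has a bounded density $f$, so that $F$ is Lipschitz. Put $T_m(\mathbf x)=E\tilde f_{n,m}(\mathbf x)$. Let $\boldsymbol\kappa$ have independent coordinates $\kappa_j\sim\mathrm{Bin}(m-1,x_j)$, let $\mathbf U$ be uniform on $\Omega$ and independent of $\boldsymbol\kappa$, and set $\boldsymbol\zeta=(\boldsymbol\kappa+\mathbf U)/m$. Then (1.2) gives

$$
\tilde f_{n,m}(\mathbf x)=m^dE_*\mu_n(Q_{\boldsymbol\kappa}),\qquad T_m(\mathbf x)=m^dE_*\mu(Q_{\boldsymbol\kappa})=E_*f(\boldsymbol\zeta). \tag{3.1}
$$

The binomial mean and variance yield

$$
E_*(\zeta_j-x_j)=\frac{1-2x_j}{2m},\qquad
E_*(\zeta_j-x_j)^2=\frac{(m-1)x_j(1-x_j)+\frac1{12}+(\frac12-x_j)^2}{m^2}\le\frac1m. \tag{3.2}
$$

**Theorem 3.1.** *Suppose that the sequence is exponentially mixing and that $f$ is bounded. Almost surely, for all large $n$ and all $m\ge1$,*

$$
\|\tilde f_{n,m}-T_m\|\le C\big(m^{d/2}\delta_n+m^d\delta_n^2\big). \tag{3.3}
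$$

*If $f$ is Lipschitz on $\Omega$, then $\|T_m-f\|=O(m^{-1/2})$, and so $\|\tilde f_{n,m}-f\|\to0$ a.s. whenever $m\to\infty$ and $m^{d/2}\delta_n\to0$. If the first-order partial derivatives of $f$ are Hölder continuous of order $\gamma\in(0,1]$ on $\Omega$, then $\|T_m-f\|=O(m^{-(1+\gamma)/2})$.*

**Proof.** By (3.1),

$$
\|\tilde f_{n,m}-T_m\|\le m^d\max_{\mathbf k}|\mu_n(Q_{\mathbf k})-\mu(Q_{\mathbf k})|.
$$

Each $Q_{\mathbf k}$ is a box of mass at most $\|f\|m^{-d}$, so Lemma 2.2 gives (3.3).

If $f$ is Lipschitz, (3.1) and (3.2) give $|T_m(\mathbf x)-f(\mathbf x)|\le CE_*|\boldsymbol\zeta-\mathbf x|\le Cm^{-1/2}$. Under the Hölder condition, Taylor's formula and Jensen's inequality give

$$
|T_m(\mathbf x)-f(\mathbf x)|\le|\nabla f(\mathbf x)\cdot E_*(\boldsymbol\zeta-\mathbf x)|+CE_*|\boldsymbol\zeta-\mathbf x|^{1+\gamma}\le Cm^{-(1+\gamma)/2}.\qquad\square
$$

**Remark 3.1.** Take $d=2$. The right side of (3.3) is then $C(mn^{-1/2}\log n+m^2n^{-1}\log^2n)$, whereas BC have $m^2n^{-3/4+\varepsilon}$ as the second term. For Lipschitz $f$, their consistency range $m\le n^{3/8-\varepsilon}$ widens to $m=o(n^{1/2}/\log n)$. For $\gamma=1/2$, the choice $m\asymp n^{1/4-\varepsilon}$ recovers their rate $\|\tilde f_{n,m}-f\|=O(n^{-3/16+3\varepsilon/4})$ a.s. The choice $m\asymp\delta_n^{-4/7}$ improves it to $O(n^{-3/14}(\log n)^{3/7})$.

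We turn to asymptotic normality. Assume from now on that the sequence is strictly stationary and exponentially mixing. Fix $\mathbf x\in(0,1)^d$, and allow constants to depend on $\mathbf x$. Define

$$
K(\mathbf y)=m^dE_*\mathbf 1_{Q_{\boldsymbol\kappa}}(\mathbf y),\qquad Z_i=m^{-d/4}\big(K(\mathbf X_i)-T_m(\mathbf x)\big),\qquad c_k=E(Z_1Z_{1+k}),
$$

and let $\sigma_m^2=c_0+2\sum_{k\ge1}c_k$. For $d=2$, $\sigma_m^2$ is the expression whose limit as $m\to\infty$ is assumed to exist and be positive in Eq. (3.13) of BC.

Two standard facts are needed. First, Fourier inversion and the bound $|1-x+xe^{\mathrm is}|^2=1-4x(1-x)\sin^2(s/2)$ give, for $0<x<1$,

$$
b_k(m-1,x)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2(m-1)x(1-x)s^2/\pi^2}\,ds\le Cm^{-1/2}.
$$

Thus $0\le K\le Cm^{d/2}$. Since $EK(\mathbf X_1)=T_m(\mathbf x)\le\|f\|$, it follows that

$$
|Z_i|\le Cm^{d/4},\qquad EZ_i^2\le m^{-d/2}\|K\|\,EK(\mathbf X_1)\le C. \tag{3.4}
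$$

Second, let $W$ and $W'$ be bounded complex functions of $(\mathbf X_i)_{i\le k}$ and $(\mathbf X_i)_{i\ge k+q}$, respectively. Then

$$
|E(WW')-EW\,EW'|\le16\,\alpha(q)\sup|W|\sup|W'|. \tag{3.5}
$$

For variables with values in $[0,1]$, the left side is at most $\alpha(q)$, by writing $W=\int_0^1\mathbf 1_{\{W>s\}}\,ds$ and likewise for $W'$. The general case follows by an affine rescaling of the real and imaginary parts.

**Theorem 3.2.** *Let the sequence be strictly stationary and exponentially mixing, let $f$ be bounded, and let $\mathbf x\in(0,1)^d$. Suppose that $m=m(n)$ satisfies $m^{d/2}(\log n)^6/n\to0$ and $\sigma_m^2\to\sigma^2<\infty$. Then*

$$
n^{1/2}m^{-d/4}\big(\tilde f_{n,m}(\mathbf x)-T_m(\mathbf x)\big)\xrightarrow{\ \mathscr D\ }\mathcal N(0,\sigma^2). \tag{3.6}
$$

**Proof.** The left side of (3.6) equals $n^{-1/2}\sum_{i=1}^nZ_i$. Since $m^{d/2}\le n$ for large $n$, (3.4) and (3.5) give $|c_k|\le C\min(1,ne^{-\theta k})$. Hence

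$$
\sum_{k\ge0}|c_k|=O(\log n),\qquad\sum_{k\ge1}k|c_k|=O(\log^2n). \tag{3.7}
$$

Put $\ell=\lceil\log^3n\rceil$, $q=\lceil\theta^{-1}\log n\rceil$ and $r=\lfloor n/(\ell+q)\rfloor$. In $\{1,\ldots,n\}$ take $r$ consecutive blocks of length $\ell$, each followed by a gap of length $q$. Let $Y_j$ be the sum of $n^{-1/2}Z_i$ over the $j$th block. The number of unused indices is $n-r\ell=O(n/\log^2n)$. By (3.7), their contribution to $n^{-1/2}\sum Z_i$ has mean zero and variance $O(1/\log n)$, so it may be discarded.

By (3.7), (3.4) and the hypotheses on $m$,

$$
rEY_1^2=\frac rn\Big(\ell\sigma_m^2-2\sum_{k\ge1}\min(k,\ell)\,c_k\Big)\to\sigma^2,\qquad
\sup|Y_1|\le\frac{C\ell m^{d/4}}{\sqrt n}\to0 .
$$

Therefore $rE|Y_1|^3\to0$. As $EY_1=0$, Taylor's formula gives, for each real $t$,

$$
Ee^{\mathrm itY_1}=1-\frac{t^2\sigma^2/2+o(1)}r .
$$

Finally, $r-1$ applications of (3.5) show that

$$
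\Big|Ee^{\mathrm it(Y_1+\cdots+Y_r)}-\big(Ee^{\mathrm itY_1}\big)^r\Big|\le16r\alpha(q)=O(r/n)\to0 .
$$

So the characteristic function of $Y_1+\cdots+Y_r$ converges to $e^{-t^2\sigma^2/2}$. □

**Remark 3.2.** For $d=2$, BC assume that $f$ is Lipschitz and that $m\le n^{1/4-\varepsilon}$. Theorem 3.2 needs only bounded $f$ and $m=o(n/\log^6n)$, with the same assumption on the variance. The wider range permits centring at the true density. If, in addition to the hypotheses of Theorem 3.2, $\nabla f$ is Lipschitz and $n=o(m^{2+d/2})$, then Theorem 3.1 allows $T_m(\mathbf x)$ to be replaced by $f(\mathbf x)$ in (3.6). For $d=2$ this condition reads $m/n^{1/3}\to\infty$, which the earlier range excludes.
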